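# Information Loss in a Gaussian Line Network with Overhearing: A Phase Transition at the Inverse-Square Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message is relayed along a line of $n$ equally spaced nodes. Each node transmits one power-constrained codeword of length $N$ from a code of fixed rate. Every later node overhears it through a separate Gaussian link with path-loss exponent $\alpha$. Without overhearing, $N$ is known to have to grow like $\log n$. We show that with overhearing a bounded block length suffices if and only if $\alpha<2$. In that case every rate below the single-link capacity can be sustained over any distance. For $\alpha>2$ the $\log n$ law persists. In free space, $\alpha=2$, all information is eventually lost at any fixed block length, but the least block length that delivers one bit lies between the orders $\sqrt{\log n/\log\log n}$ and $(\log n)^{2/3}$.

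## I. Introduction

A long cascade of noisy links loses information when its relays work with a finite block length. Niesen *et al.* [2] studied this loss for discrete memoryless channels, and Yang *et al.* [4] extended their bounds to non-identical links. For Gaussian links, Subramanian [3] showed that a block length of order $\log n$ is necessary and sufficient. Subramanian, Vellambi and Land [1] then gave a non-asymptotic bound that decays exponentially in $n$ for every choice of codes and decision rules.

In these works a node hears only its predecessor, so one bad link can destroy the message. A wireless transmission also reaches the nodes further along the line. Using these weak signals is known as multihop diversity [5]. This raises a basic question about the loss found in [1]: does it survive when the relays may use everything they can hear?

We answer this question for power-law path loss. We keep the relays of [1], which have a fixed rate, a per-codeword power constraint and arbitrary decision rules. The answer has three parts.

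1. For $\alpha<2$ the loss can be avoided. One block length serves all network sizes, at any rate below the capacity of a single link.
2. For $\alpha>2$ overhearing does not change the order of the required block length.
3. For $\alpha=2$ the loss is unavoidable, yet the $\log n$ law fails. One bit can travel $e^{cN^{3/2}}$ hops, and essentially nothing travels $e^{CN^2\log N}$ hops.

The threshold is thus determined exactly, including the critical case. The exact power of $N$ at $\alpha=2$ is left open.

Earlier work on cooperation addresses different questions. Capar *et al.* [6] found a threshold at $\alpha=1$ for randomly placed nodes that decode without error above a given received power. Ling and Scarlett [7] bounded low-rate error exponents on a fixed graph as the transmission time grows.

Section II collects notation and standard facts, and Section III describes the network. Section IV states the results and proves the converses. Section V compares them with earlier bounds. The appendices contain one technical lemma and the two relaying schemes.

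## II. Notations and Definitions

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. We write $D$ for relative entropy, $\mathrm{TV}$ for total variation distance, $h$ for binary entropy and $Q$ for the Gaussian tail function. For block length $N$ and rate $R$, put $M=2^{\lfloor NR\rfloor}$ and $\mathscr M=\{1,\dots,M\}$.

**Definition 1.** An *encoder* with signal-to-noise ratio $S$ is a map $\mathrm{ENC}:\mathscr M\to\mathbb R^N$ with $\|\mathrm{ENC}(w)\|^2\le NS$ for all $w$. A *decision rule* is any measurable map from a node's observations to $\mathscr M$.

We use the following known facts.

**(F1)** For laws $P,P'$ and bounded $\psi$, we have $\mathbb E_P\psi\le D(P\|P')+\log\mathbb E_{P'}e^{\psi}$.

**(F2)** If $W\in\mathscr M$ and $\mathrm{TV}(P_{WU},P_W\times P_U)\le\tau\le\frac12$, then $I(W;U)\le\tau\log M+h(\tau)$.

**(F3)** At each fixed rate below $\frac12\log_2(1+S)$, the Gaussian channel has codes whose maximal error probability is exponentially small in the length [8].

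**(F4)** Hardy's inequality, in its dual form [9, Ch. IX], states that $\sum_{t\ge1}\big(\sum_{k\ge t}a_k/k\big)^2\le4\sum_k a_k^2$.

**(F5)** For $p\ge2$, the discrete Hilbert transform $(\mathcal H a)_k=\sum_{i\ne k}a_i/(k-i)$ has $\ell^p$ norm $\pi\cot(\pi/2p)\le2p$ [10].

**(F6)** For a bounded random vector $\mathbf X$ and independent standard Gaussian $\mathbf Z$, put $\mathbf V=\sqrt\lambda\,\mathbf X+\mathbf Z$. Then $\frac{d}{d\lambda}I(\mathbf X;\mathbf V)=\frac12\mathbb E\|\mathbf X-\mathbb E[\mathbf X|\mathbf V]\|^2$ [11].

## III. Network Model

Nodes $0,1,\dots,n$ sit at the integer points of a line and transmit in turn. Node 0 holds a random message $\hat W_0=W\in\mathscr M$. Node $i$ sends $\mathbf X_i=\mathrm{ENC}_i(\hat W_i)$, and each node $j>i$ observes
$$
\mathbf Y_{ij}=(j-i)^{-\alpha/2}\,\mathbf X_i+\mathbf Z_{ij}.
$$
The $\mathbf Z_{ij}$ are independent standard Gaussian vectors in $\mathbb R^N$. Node $j$ then forms
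$$
\hat W_j=\mathrm{DEC}_j(\mathbf Y_{0j},\dots,\mathbf Y_{j-1,j})\in\mathscr M .
$$
We call $\hat W_j$ the *state* of node $j$, since it need not be an estimate of $W$. Deleting all links of length greater than one gives the model of [1] with equal noise variances.

Let $\mathcal I_n(N)$ be the supremum of $I(W;\hat W_n)$ over the law of $W$, the encoders and the decision rules. These may vary from node to node and may depend on $n$.

## IV. The Main Result and Analysis

**Theorem 1.** *Fix $S>0$, $\alpha>0$ and $0<R<\frac12\log_2(1+S)$. There are positive constants $c,C,N_0$, depending only on $S,\alpha,R$, such that the following hold for all $N\ge N_0$.*

*(a) If $\alpha<2$, then $\mathcal I_n(N)\ge\log M-C\log^2N$ for every $n$.*

*(b) If $\alpha=2$, then $\mathcal I_n(N)\ge\log2-1/N$ for $\log n\le cN^{3/2}$, and $\mathcal I_n(N)\le1/N$ for $\log n\ge CN^2\log N$.*

*(c) If $\alpha>2$, then $\mathcal I_n(N)\ge\log M-1/N$ for $\log n\le cN$, and $\mathcal I_n(N)\le1/N$ for $\log n\ge CN$.*

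*Moreover, if $\alpha\ge2$, then $\mathcal I_n(N)\to0$ as $n\to\infty$ for every fixed $N$.*

The central step is a non-asymptotic converse in free space. For $M\ge2$ put
$$
A=\max\{1,\sqrt{NS}\},\qquad \Lambda=100A^2\log(MA).
$$

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\alpha=2$, let $N$, $S$ and $M\ge2$ be arbitrary, and let $0<\delta\le1$. Then every choice of encoders and decision rules gives $I(W;\hat W_n)\le\delta$ whenever*
$$
\log n\ge C_0\big(\Lambda+\log(1/\delta)\big)\log(\Lambda/\delta).
$$

We prove Theorem 2 first, so let $\alpha=2$. The links crossing a typical cut have total signal-to-noise ratio of order $NS\log n$, which is unbounded. However, a node with $M$ states cannot serve all the cuts behind it at once. Lemmas 1 and 2 turn this into a bound $\Lambda$ on the average cost of switching from one trajectory to another. Lemma 3 deduces that typical nodes forget the past, because otherwise the switching point could be located too accurately. Lemma 4 speeds up the forgetting.

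**Lemma 1.** *Let $\mathbf Z$ be standard Gaussian in $\mathbb R^d$ and let $f:\mathbb R^d\to\mathscr M$ be measurable. Let $p_{\mathbf d}$ be the law of $f(\mathbf Z+\mathbf d)$, and put $\mathbf G=\mathbb E[\mathbf Z|f(\mathbf Z)]$. Then $\mathbb E\|\mathbf G\|^2\le2\log M$, and*
$$
D(p_{\mathbf 0}\|p_{\mathbf d})\le\mathbb E\langle\mathbf G,\mathbf d\rangle^2+\min\{40\|\mathbf d\|^4,\ \|\mathbf d\|^2/2\}.
$$

The first assertion is the Gaussian level-one inequality. Bounds of this kind on the Fisher information of quantized samples appear in [12]. Appendix A proves both assertions.

Extend the network arbitrarily beyond node $n$. For a sequence of states $w$, let $g_j(w)$ be the law of $\hat W_j$ when the earlier states are $w_0,\dots,w_{j-1}$. Let $w*_sw'$ be the sequence that equals $w$ up to index $s$ and $w'$ afterwards.

**Lemma 2.** *For all $j$, $w$ and $w'$,*
$$
\sum_{s=0}^{j-1}D\big(g_j(w')\,\|\,g_j(w*_sw')\big)\le\Lambda .
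$$

*Proof.* Apply Lemma 1 to $\mathrm{DEC}_j$ as a function of the noise at node $j$, with the earlier states fixed at $w'$. The vector $\mathbf G$ is then the same for every $s$. Write $\mathbf G_k$ for its block on the link of length $k$.

Put $t=j-s$. Passing to $w*_sw'$ shifts the observations by a vector $\mathbf d_t$. Its $k$th block vanishes for $k<t$ and has norm at most $2A/k$ for $k\ge t$. Hence $\|\mathbf d_t\|^2\le8A^2/t$, and (F4) gives
$$
\sum_t\mathbb E\langle\mathbf G,\mathbf d_t\rangle^2\le4A^2\,\mathbb E\sum_t\Big(\sum_{k\ge t}\frac{\|\mathbf G_k\|}{k}\Big)^2\le32A^2\log M .
$$
With $t_0=\lceil640A^2\rceil$, the remaining terms sum to at most
$$
\sum_{t\le t_0}\frac{4A^2}{t}+\sum_{t>t_0}\frac{2560A^4}{t^2}\le34A^2+8A^2\log A .
$$
The total is at most $\Lambda$. ∎

Divide the $qb$ nodes that follow a node $a$ into $q$ consecutive *cells* of size $b$. Let $\xi_i\in[0,1]$ be a function of the states in cell $i$. The conditional mean of $\frac1q\sum_i\xi_i$ is a function of the history $(w_0,\dots,w_a)\in\mathscr M^{a+1}$. Let $\epsilon(b,q)$ be the supremum of its oscillation over all $a$ and all such $\xi_i$.

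**Lemma 3.** *For all $b\ge1$ and $q\ge2$, we have $\epsilon(b,q)\le9\Lambda/\log q$.*

*Proof.* Let $w$ and $w'$ be independent trajectories started from two histories. Let $P$ and $P'$ be their laws on the $qb$ nodes. Choose one of these nodes, $\Gamma$, uniformly and independently, and let $z$ be the restriction of $w*_\Gamma w'$ to them.

Given $\Gamma=s$, the part of $z$ up to $s$ is distributed as under $P$. Convexity of $D$ and the chain rule therefore give
$$
D(P_{z|\Gamma=s}\|P)\le\sum_{j=s+1}^{a+qb}\mathbb E\,D\big(g_j(w')\|g_j(w*_sw')\big).
$$
Average over $s$, exchange the sums and use Lemma 2. This yields
$$
D(P_{\Gamma z}\|P_\Gamma\times P)\le\Lambda. \tag{1}
$$

Put $\eta_i=\xi_i-\mathbb E_{P'}\xi_i\in[-1,1]$ for $1\le i\le q$, and $\eta_i=0$ otherwise. Let $e_i=\mathbb E_P\eta_i$ and $\bar e=\frac1q\sum_ie_i$. Define $\psi=\frac18(\mathcal H\eta(z))_k$, where $k$ is the cell containing $\Gamma$. Cells before $k$ are distributed as under $P$, and cells after $k$ as under $P'$. With $H_m=\sum_{l\le m}1/l$, we get
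$$
8\,\mathbb E\psi=\frac1q\sum_{i=1}^qe_iH_{q-i}\ge\bar eH_q-1, \tag{2}
$$
because $e_i\le1$ and $\sum_i(H_q-H_{q-i})=q$.

For every fixed $z$, (F5) gives $\frac1q\sum_k|(\mathcal H\eta)_k|^p\le(2p)^p$. Using $e^x\le2\cosh x$ and $p^p/p!\le e^p$,
$$
\frac1q\sum_{k=1}^q e^{(\mathcal H\eta)_k/8}\le2\sum_{p\text{ even}}(e/4)^p<4 .
$$
Now (F1), (1) and (2) give $\bar eH_q\le1+8(\Lambda+\log4)\le9\Lambda$. ∎

**Lemma 4.** *For every integer $k\ge0$ there is $q_k$ with $\log q_k\le37k\Lambda+k^2$ such that $\epsilon(b,q_k)\le2^{-k}$ for all $b$.*

*Proof.* Suppose $\epsilon(b,q)\le\epsilon$, and call $q$ consecutive cells a *run*. Let $\bar\xi$ be the average of the cell statistics over $r$ consecutive runs. Given everything before it, each run average has its conditional mean in a fixed interval of length $\epsilon$. Hence $\bar\xi=\mu+\Delta$, where $\mu$ lies in a fixed interval $J$ of length $\epsilon$. The term $\Delta$ is an average of $r$ martingale differences, each with conditional range of length at most one. For every history and every real $\theta$,
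$$
\mathbb E|\Delta|\le\frac1{2\sqrt r},\qquad \mathbb Ee^{\theta\Delta}\le e^{\theta^2/8r}. \tag{3}
$$

Treat the $r$ runs as one large cell, and let its statistic be the point of $J$ nearest to $\bar\xi$. This statistic has range of length $\epsilon$ and differs from $\bar\xi$ by at most $|\Delta|$. Lemma 3, applied to $q'$ large cells, gives
$$
\epsilon(b,qrq')\le\frac{9\Lambda\epsilon}{\log q'}+\frac1{\sqrt r}.
$$
For $\epsilon=2^{-k}$, $r=4^{k+2}$ and $q'=\lceil e^{36\Lambda}\rceil$, the right side is at most $\epsilon/2$. Starting from $q_0=1$, we obtain
$$
\log q_k\le k(36\Lambda+1)+k(k+3)\log2\le37k\Lambda+k^2. \qquad∎
$$

Lemma 4 concerns typical nodes. The sink need not be typical, since the scheme may funnel information towards it. We therefore bound everything that crosses a well-chosen cut.

*Proof of Theorem 2.* Let $k\ge1$, $\epsilon=2^{-k}$ and $q=q_k$, and suppose $n\ge q^4$. Put $r=\lfloor(n-1)/q^2\rfloor\ge\sqrt n/2$ and $b=qr$. Divide nodes $1,\dots,qb$ into $q$ cells of size $b$.

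For any two messages, Lemma 4 shows that the two laws of a cell are within total variation $\epsilon$ on average over the cells. By (F2), the states in some cell $\mathcal B$ carry at most $\epsilon\log M+h(\epsilon)$ nats about $W$. Let $s$ be the last node of $\mathcal B$.

The observations $\mathbf Y_{ij}$ with $i\le s<j\le n$ have the sufficient statistic $\mathbf V=(\mathbf V_0,\dots,\mathbf V_s)$, where
$$
\mathbf V_i=\sqrt{\gamma_i}\,\mathbf X_i+\mathbf Z_i,\qquad \gamma_i=\sum_{j=s+1}^n\frac1{(j-i)^2}\le\frac2{s+1-i}.
$$
The $\mathbf Z_i$ are independent standard Gaussian vectors, independent of the states up to $s$. Thus $I(W;\hat W_n)\le I(W;\mathbf V)$.

For $0\le\lambda\le1$, define $\mathbf V^\lambda$ by multiplying $\gamma_i$ by $\lambda$ for all nodes before $\mathcal B$. Then $I(W;\mathbf V^0)\le\epsilon\log M+h(\epsilon)$. Put
$$
U=(W,\mathbf V^\lambda),\qquad \mathbf u_i(U)=\mathbb E[\mathbf X_i|U]-\mathbb E\mathbf X_i .
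$$
Apply (F6) conditionally on $(\mathbf V_i)_{i\in\mathcal B}$, once with and once without further conditioning on $W$. Subtracting gives
$$
\frac{d}{d\lambda}I(W;\mathbf V^\lambda)=\frac12\sum_{i\le s-b}\gamma_i\,\mathbb E\big\|\mathbb E[\mathbf X_i|U]-\mathbb E[\mathbf X_i|\mathbf V^\lambda]\big\|^2\le\frac12\sum_{i\le s-b}\gamma_i\,\mathbb E\|\mathbf u_i(U)\|^2. \tag{4}
$$
Also
$$
I(U;\mathbf X_0,\dots,\mathbf X_s)\le\log M+\tfrac12A^2\sum_i\gamma_i\le\log M+A^2(1+\log n)=:\kappa .
$$

Fix a cell $\mathcal B'$ before $\mathcal B$. For fixed vectors $\mathbf u_i$ of norm at most $2A$, consider
$$
\psi=\frac1{4A^2b}\sum_{i\in\mathcal B'}\langle\mathbf u_i,\mathbf X_i-\mathbb E\mathbf X_i\rangle .
$$
This is a centered average, over $r$ runs of $q$ nodes, of single-node statistics with range of length at most one. Since $\epsilon(1,q)\le\epsilon$, (3) gives $\log\mathbb Ee^{\theta\psi}\le\theta\epsilon+\theta^2/8r$ for $\theta>0$.

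Now take $\mathbf u_i=\mathbf u_i(U)$. Apply (F1) to the joint law of $U$ and the codewords, against the product of their marginals. Optimizing over $\theta$ gives
$$
\frac1b\sum_{i\in\mathcal B'}\mathbb E\|\mathbf u_i(U)\|^2\le4A^2\big(\epsilon+\sqrt{\kappa/2r}\big).
$$
In the $l$th cell before $\mathcal B$ we have $\gamma_i\le2/(lb)$. Node 0 contributes at most $A^2/b$ to (4). Integrating (4),
$$
I(W;\hat W_n)\le\epsilon\log M+h(\epsilon)+\frac{A^2}b+4A^2(1+\log q)\Big(\epsilon+\sqrt{\frac{\kappa}{2r}}\Big).
$$
The right side is at most an absolute constant times
$$
\Lambda^2k^22^{-k}+\Lambda^{5/2}k^2n^{-1/4}\sqrt{\log n}.
$$
Choose $k=\lceil C_1\log(\Lambda/\delta)\rceil$ with $C_1$ large, and then $C_0$ large. The hypothesis on $n$ then ensures that $n\ge q^4$ and that the bound is at most $\delta$. ∎

For $\alpha>2$ the long links are negligible. Dobrushin's contraction argument, used for Gaussian cascades in [13], is then enough.

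**Lemma 5.** *Let $\alpha>2$, $\zeta=\sum_{k\ge1}k^{1-\alpha}$ and $\nu=n^{1-2/\alpha}$. The laws of $\hat W_n$ under any two messages are within total variation*
$$
\exp\big(-\nu\,Q(A\sqrt\zeta)\big)+A/\sqrt\nu .
$$

*Proof.* Let $\ell=\lceil n^{2/\alpha}\rceil$, and replace the output of every link longer than $\ell$ by pure noise. For a fixed message, the chain rule bounds the relative entropy between the two laws of all observations by $\frac12A^2n\sum_{k>\ell}k^{-\alpha}\le A^2/2\nu$. By Pinsker's inequality, the law of $\hat W_n$ moves by at most $A/(2\sqrt\nu)$.

In the modified network, the source and the successive groups of $\ell$ nodes form a Markov chain with at least $\nu/2$ transitions. A group affects the next only through a Gaussian vector whose mean has norm at most $A\sqrt\zeta$. So any two rows of a transition kernel are within total variation $1-2Q(A\sqrt\zeta)$. Each transition contracts total variation by this factor. ∎

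The next two lemmas are proved in Appendices B and C. Their constants depend only on $S,\alpha,R$, and $R$ is as in Theorem 1.

**Lemma 6.** *Let $\alpha<2$. For all large $N$ and every $n$, a uniform message of $NR-O(\log^2N)$ bits can be delivered with error probability at most $e^{-cN}$.*

**Lemma 7.** *Let $\alpha=2$. For all large $N$ and $\log n\le cN^{3/2}$, one bit can be delivered with error probability at most $e^{-cN}$.*

*Proof of Theorem 1.* Part (a) and the lower bound in (b) follow from Lemmas 6 and 7 by Fano's inequality. The lower bound in (c) follows from hop-by-hop decoding, (F3) and a union bound.

Since $\Lambda=O(N^2)$, Theorem 2 with $\delta=1/N$ gives the upper bound in (b). Since $Q(A\sqrt\zeta)\ge e^{-O(N)}$, Lemma 5 and (F2) give the upper bound in (c). Theorem 2 and Lemma 5 also give the limit for fixed $N$. ∎

## V. Discussion

Let $N^*(n)$ be the least block length for which half a bit of mutual information can reach the sink. Theorem 1 compares with the known result as follows.

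| Network | Order of $N^*(n)$ |
|---|---|
| No overhearing [1], [3] | $\log n$ |
| $\alpha>2$ | $\log n$ |
| $\alpha=2$ | between $\sqrt{\log n/\log\log n}$ and $(\log n)^{2/3}$ |
| $\alpha<2$ | bounded |

The bound of [1] splits each hop into a useful part and a part that forgets its input. In general networks, the analogous bounds open each link with probability equal to its contraction coefficient and ask whether an open path exists [14]. In free space this probability is of order $NS/k^2$ for a long link of length $k$. Inverse-square percolation has a supercritical phase [15], even when oriented [16]. This would suggest that a large fixed $N$ suffices. Theorem 2 shows that it does not. Its proof uses a feature that the percolation bound ignores: a relay compresses all its observations into $\log M$ nats.

The states also form a chain with complete connections. The idea of controlling a change of past through squared variations is due to Johansson and Öberg [17]. The uniqueness criterion of [18] reaches variations of order $t^{-1/2}$ at lag $t$, but only with a small constant and a time-invariant kernel. Here the constant is of order $A$ and the kernels change with the node. Lemma 2 is a pointwise substitute for square summability.

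Three questions remain open at $\alpha=2$. The first is the gap between the exponents $3/2$ and $2$. The second is whether a positive rate, rather than one bit, can be carried with $N=o(\log n)$. The third is whether Theorem 2 extends to relays with infinitely many codewords, which lie outside the model of [1].

## Appendix A. Shifting a Quantized Gaussian Vector

We prove Lemma 1. Suppose $f(\mathbf Z)=w$ has probability $p>0$, and let $\mathbf v$ be the value of $\mathbf G$ on this event. By Jensen's inequality,
$$
e^{\|\mathbf v\|^2}\le\mathbb E[e^{\langle\mathbf v,\mathbf Z\rangle}\mid f=w]\le e^{\|\mathbf v\|^2/2}/p .
$$
So $\|\mathbf v\|^2\le2\log(1/p)$, and averaging gives the first assertion.

Put $\sigma=\|\mathbf d\|$. Data processing gives $D(p_{\mathbf 0}\|p_{\mathbf d})\le\sigma^2/2$. It remains to prove the bound with $40\sigma^4$, and we may assume $\sigma\le1$. Let $\xi=\langle\mathbf d,\mathbf Z\rangle$, $\bar\xi=\langle\mathbf d,\mathbf G\rangle$ and $\eta=\xi-\bar\xi$. The likelihood ratio $p_{\mathbf d}/p_{\mathbf 0}$ equals $\mathbb E[e^{\xi-\sigma^2/2}|f]$. Therefore
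$$
D(p_{\mathbf 0}\|p_{\mathbf d})=\sigma^2/2-\mathbb E\log\mathbb E[e^\eta|f].
$$
Put $u=\mathbb E[\eta^2/2+\eta^3/6\mid f]$. Since $\mathbb E[\eta|f]=0$, we have $\mathbb E[e^\eta|f]\ge\max\{1,1+u\}$. Its logarithm is thus at least $u-u^2/2$, and
$$
D(p_{\mathbf 0}\|p_{\mathbf d})\le\tfrac12\mathbb E\bar\xi^2-\tfrac16\mathbb E\eta^3+\tfrac12\mathbb Eu^2 .
$$
Now $\mathbb E\eta^3=2\mathbb E\bar\xi^3-3\mathbb E\xi^2\bar\xi$ and $\mathbb E\bar\xi^4\le\mathbb E\xi^4=3\sigma^4$. By Cauchy–Schwarz,
$$
\tfrac16|\mathbb E\eta^3|\le\tfrac{5\sqrt3}6\,\sigma^2(\mathbb E\bar\xi^2)^{1/2}\le\tfrac12\mathbb E\bar\xi^2+2\sigma^4 .
$$
Every $L^p$ norm of $\eta$ is at most twice that of $\xi$. Hence $(\mathbb Eu^2)^{1/2}\le2\sqrt3\,\sigma^2+\frac43\sqrt{15}\,\sigma^3$, which gives $\frac12\mathbb Eu^2\le38\sigma^4$. Adding the bounds completes the proof. ∎

## Appendix B. Unlimited Range for $\alpha<2$

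We prove Lemma 6. The idea is to make a large group of one-bit relays act as a single sensitive receiver. Majority votes on growing scales are familiar from [19]. Here the votes must also be collected over the noisy links themselves.

Every node sends $\pm a$ in its last symbol, where $a$ is a constant chosen below. We call this its *sign*. The other $N-1$ symbols, with energy $NS-a^2$, carry a code with $M$ codewords to the next node. By (F3), its error probability is exponentially small in $N$.

Suppose $m$ nodes within distance $L$ before node $j$ have average sign $\bar x$. Node $j$ multiplies the last symbol received from each such node $i$ by $(j-i)^{\alpha/2}$, sums the results and divides by $\sqrt{mL^\alpha}$. The noise then has variance at most one. After adding artificial noise, the node holds a sample
$$
\theta+\mathcal N(0,1),\qquad\theta=a\sqrt{m/L^\alpha}\;\bar x. \tag{5}
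$$
We call $\theta$ the *drive*. Different listeners have independent noise. At the end we fix the artificial noise at values that do not increase the average error probability, so the final rules are deterministic.

**Comparators.** Set $m_0=L_0=1$, $\theta_0=2$ and
$$
b_r=32(r+4)4^r,\quad m_{r+1}=b_rm_r,\quad L_{r+1}=2b_rL_r,\quad\theta_{r+1}=2^{-r}\theta_r .
$$
Then $m_r$, $L_r$ and $\theta_r^{-2}$ all have the form $2^{r^2+O(r\log r)}$. Since $\alpha<2$, we can choose $a$ so that
$$
a\sqrt{m_{r+1}/L_{r+1}^\alpha}\;2^{-r-2}\ge\theta_r\quad\text{for all }r\ge0. \tag{6}
$$

A *comparator* of level $r$ occupies $L_r$ consecutive nodes and has $m_r$ input nodes and $m_r$ output nodes. Let $\Phi_r(\theta)$ be its expected average output sign when all its inputs have drive $\theta$.

At level 0 it is a single node that sends the sign of its sample. At level $r+1$ it consists of two successive rows, each of $b_r$ comparators of level $r$.

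- The first row supplies the inputs. Each of its comparators adds a fixed offset to its samples. The offsets $(2i-1-2^r)\theta_{r+1}$, $1\le i\le2^r$, are used equally often.
- The second row supplies the outputs. Its inputs listen to all outputs of the first row, using (5) with $L=L_{r+1}$.

By induction, $\Phi_r$ is odd and nondecreasing. We claim that
$$
\Phi_r(\theta_r)\ge1-2Q(2)-2\sum_{i<r}e^{-i-4}>\tfrac12 .
$$
This holds for $r=0$. At drive $\theta_{r+1}$, the first row sees the values $(2i-2^r)\theta_{r+1}$. They are symmetric about zero, apart from the largest, which is $\theta_r$. The row's average output therefore has mean $2^{-r}\Phi_r(\theta_r)\ge2^{-r-1}$.

The comparators in the row are independent. By Hoeffding's inequality, the average falls below $2^{-r-2}$ with probability at most $e^{-r-4}$. Otherwise (6) gives the second row a drive of at least $\theta_r$. Hence $\Phi_{r+1}(\theta_{r+1})\ge\Phi_r(\theta_r)-2e^{-r-4}$, which proves the claim.

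**Banks.** A *bank* of level $r$ is a row of $b_r$ comparators of level $r$ without offsets. It *holds* $x\in\{\pm1\}$ if $x$ times its average output is at least $1/4$. If its drive satisfies $x\theta\ge\theta_r$, it holds $x$ except with probability $e^{-b_r/32}\le e^{-4^r}$.

Fix $1<\beta<2/\alpha$ and put $D_r=2^{\beta r^2}$. For all large $r$,
$$
\tfrac a4\sqrt{m_{r+1}/D_r^\alpha}\ge\theta_{r-1},\qquad 2R\,2^rL_{r+2}\le D_r. \tag{7}
$$
By the first inequality, a bank of level $r$ can pass its bit to any later bank of level at least $r-1$ within distance $D_r$.

**Layout.** Put $r_0=\lceil\log_2N\rceil$, and let the message have $q\le NR$ bits. If $n\le D_{r_0}=2^{O(\log^2N)}$, hop-by-hop decoding suffices.

Otherwise let $r_1>r_0$ be the least level with $D_{r_1}\ge n$. A *stage* of level $r$ consists of $q$ adjacent banks of level $r$, one for each message bit. Place stages of levels $r_0,\dots,r_1$ directly after the source. Place stages of levels $r_1,\dots,r_0$ so that they end at node $n-1$. They fit, because by (7) their total length is at most $2qL_{r_1+1}\le D_{r_1-1}<n$. The nodes between the two groups are ignored.

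The first stage learns the message by hop-by-hop decoding, and its $l$th bank sends the $l$th bit. Every later bank listens to the corresponding bank of the preceding stage. If that stage has level $r$, the distances are at most $D_r$. This follows from (7) for adjacent stages, and from $n\le D_{r_1}$ for the middle pair.

In the last stage the nodes also pass a record from hop to hop. It contains the bits decided so far and the running sum of the output signs of the current bank. The sign of the completed sum decides the next bit. The sink decodes the final record.

The running sum needs $O(\log^2N)$ bits. So every state fits in $\mathscr M$ with $q=NR-O(\log^2N)$. The error probability is at most
$$
2^{O(\log^2N)}e^{-c'N}+2q\sum_{r\ge r_0}e^{-4^r}\le e^{-cN}. \qquad∎
$$

## Appendix C. Beyond Exponential Range for $\alpha=2$

We prove Lemma 7 with a scheme that tolerates $T=\lfloor c_0\sqrt N\rfloor\ge2$ nearby faults. Here $c_0$ is a small constant. Short links detect forged states and force a restart. Long links then rebuild the bit from earlier transmissions. Treating faults in clusters, scale by scale, is in the spirit of [20].

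Put
$$
F=2T+1,\quad K=T(F+3),\quad B=32^{3T},\quad B_m=32^{4T+m},\quad H=32^{2T}B_K .
$$
The *short scales* are $32,32^2,\dots,32^{2T}$, and the *long scales* are $B_0,\dots,B_K$. *Frame* $p$ consists of the nodes in $[pB,(p+1)B)$. For the analysis we let the scheme run on to node $n+H$.

**Words.** A *word* is a binary string of length at most $K$. It is *full* if it contains at least $F$ ones. A word $w$ of length $m$ is *due* at position $t$ if it is not full and $B_m$ divides $t$. Its *successors* at $t$ are:

- $w$ itself, if it is not due;
- $w0$ and $w1$, if it is due and $m<K$;
- the empty word $\varnothing$, if it is due and $m=K$.

A node's state consists of a current word $w$, a word $w^-$ that it attributes to the previous frame, one register for each short scale, and one long register.

A node sends three signals on disjoint symbols, each with energy at most $a^2=NS/3$.

1. On $\lfloor N/3\rfloor$ symbols it sends its whole state to the next node, using a code from (F3).
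2. On $\lfloor N/3\rfloor$ symbols it sends $a\,\mathbf e(w)$. The $\mathbf e(w)$ are unit vectors whose pairwise inner products are at most $1/16$ in absolute value. Normalized random sign vectors provide such a family when $c_0$ is small.
3. On one symbol it sends $a$ if $w$ is full, and $0$ otherwise.

**Probes.** For each scale $\ell$ and each multiple $t\ge18\ell$ of $\ell$, there is a *probe* ending at $t$. Its *senders* are the nodes in $[t-18\ell,t-2\ell)$, and its *receivers* are those in $[t-\ell/32,t)$. Receiver $j$ computes
$$
\frac1{16\ell a}\sum_{\text{senders }i}(j-i)\langle\mathbf e_{ij},\mathbf Y_{ij}\rangle. \tag{8}
$$
In a short probe, $\mathbf e_{ij}$ is the receiver's $\mathbf e(w)$ or $\mathbf e(w^-)$, according as $i$ lies in its own frame or the previous one. The sender *matches* if its word is the one attributed to it. In a long probe, $\mathbf e_{ij}$ selects the third signal, and the sender *matches* if its word is full.

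The first receiver clears the register. Each receiver rounds (8) to the nearest multiple of $1/8$ and adds it to the register, which is clipped to $[-\ell/16,\ell/16]$. Node $t$ reads the *result*, which is 1 if the register exceeds $\ell/64$ and 0 otherwise.

All receivers take part in short probes. A receiver takes part in a probe of scale $B_m$ only if its word has length $m$. For $t<18\ell$, the result is defined to be 1 at short scales and 0 at long scales.

A register of scale $\ell$ takes $\ell+1$ values. So a state has $O(T^2)$ bits. For small $c_0$, it fits both in $\mathscr M$ and in a code of fixed rate below capacity.

**Rules.** The source sets $w=w^-=1^F$ to send a 1, and $w=w^-=\varnothing$ to send a 0. Node $j$ decodes the state of node $j-1$ and applies the following rules in order.

- (R1) If a short probe ends at $j$ with result 0, set $w=\varnothing$.
- (R2) If $j$ starts a frame, set $w^-=w$ and replace $w$ by a successor at $j$. If a bit is appended to a word of length $m$, it is the result read for the probe of scale $B_m$ ending at $j$.
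- (R3) If $w$ is not a successor of $w^-$ at the start of the current frame, set $w=\varnothing$.

The node then updates its registers and transmits. The sink declares 1 if its word is full.

**Faults.** Call a probe *noisy* if some partial sum over its receivers of the noise terms in (8) exceeds $\ell/512$ in absolute value. Each term has variance at most $18^2\ell/(16a^2)$. By the Gaussian maximal inequality, a probe is noisy with probability at most $2\exp(-a^2/10^6)$.

A node is *faulty* if it decodes its predecessor's state wrongly, or if a noisy probe ends at it. Cross-correlation, rounding and the noise of a non-noisy probe each change the average over the receivers by at most $1/16$. This gives the following property.

**(P)** *Suppose all receivers take part in a probe and no node of $[t-\ell/32,t]$ is faulty. The result is 1 if, for each receiver, at least $3/4$ of the senders match. It is 0 if, for each receiver, at most $1/4$ match.*

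A probe of scale $\ell$ uses links with lengths in $(\ell,18\ell)$, so distinct probes use disjoint links. Reveal the noise node by node, with the noise on the first signal first. The noise terms in (8) are then conditionally independent centered Gaussians with fixed variances. With auxiliary randomness, enlarge each decoding error event so that its conditional probability equals the code's error bound. All causes of faults are then independent.

So nodes are faulty independently, each with probability at most $\rho=(2T+K+2)e^{-c_1N}$, where $c_1>0$ does not depend on $c_0$. Since $H=2^{O(T^2)}$, a small $c_0$ gives $H\rho\le e^{-c_1N/2}$. Consider the event that

- any $H$ consecutive nodes contain at most $T$ faulty nodes, and
- no faulty node lies within distance $H$ of the source or the sink.

It fails with probability at most $(n+1)(H\rho)^{T+1}+4H\rho$. This is exponentially small in $N$ when $\log n\le c_0c_1N^{3/2}/4$. We show that the sink is correct on this event.

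**Checkpoints.** Put $G=18\cdot32^{2T}$. Each frame contains $2G+2$ consecutive non-faulty nodes. Along them the word changes at most once, since it can only be reset to $\varnothing$. So frame $p$ contains an interval $[z_p-G,z_p]$ of non-faulty nodes with a common word $w_p$. Call $z_p$ its *checkpoint*. *Step* $p$ is the interval $(z_p,z_{p+1}]$, and it is *disturbed* if it contains a faulty node.

**Lemma 8.** *(i) In an undisturbed step, each node holds the checkpoint word of its frame, and $w_{p+1}$ arises from $w_p$ by (R2).*

*(ii) In every step, $w_{p+1}$ is $\varnothing$, a successor of $\varnothing$, or a successor of $w_p$.*

*Proof.* (i) Every short probe ending in the step has all its senders at or after $z_p-G$. By induction along the step, they all match. By (P), rule (R1) never applies. Rule (R3) changes nothing.

(ii) Call a node of $[z_p-G,z_{p+1}]$ *alien* in either of two cases. It lies in frame $p$ and its word is neither $\varnothing$ nor $w_p$, or it lies in frame $p+1$ and its word is not one of those listed in (ii). A non-faulty node that follows a non-alien node is non-alien.

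Let $f$ be a faulty node of the step. Suppose there are at most $\mu$ aliens up to and including $f$, where $1\le\mu\le32^{2T}$. Choose a short scale $\ell$ with $\mu\le\ell\le32\mu$. The first probe of this scale whose receivers all follow $f$ ends at some $t\le f+2\ell$. Its senders lie in $[z_p-G,f)$.

Suppose that all nodes of $(f,t]$ are non-faulty aliens. An alien in frame $p+1$ has $w^-\notin\{\varnothing,w_p\}$, by (R3). So any sender that matches for an alien receiver is itself alien. At most $1/16$ of the senders therefore match. By (P) and (R1), node $t$ is not alien, a contradiction.

Hence at most $64\mu$ aliens lie between $f$ and the next faulty node. By induction over the at most $T$ faults, there are at most $66^T<G$ aliens in all. The interval $[z_{p+1}-G,z_{p+1}]$ cannot consist of aliens, which proves (ii). ∎

The argument for (i) also shows that the nodes up to $z_0$ hold the source's word.

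By (ii), a checkpoint word of length $m\ge1$ can be traced back to $\varnothing$. At each step we trace through the previous checkpoint word whenever this is possible. The bits were appended at positions $t_0<\dots<t_{m-1}$. For $i\ge1$, the position $t_i$ is the first multiple of $B_i$ after $t_{i-1}$, so
$$
B_{i-1}\le t_i-t_{i-1}\le B_i. \tag{9}
$$
The checkpoints between $t_{i-1}$ and $t_i$ hold the prefix of length $i$, which is not full.

Call bit $i$ *genuine* if $[t_i-B_i/32,t_i]$ meets no disturbed step. All receivers of its probe then hold a word of length $i$. For $i\ge1$ this follows from (i) and (9). For $i=0$ it holds because an undisturbed step creates $\varnothing$ only at a multiple of $B_K$. So (P) applies to every genuine bit with $t_i\ge18B_i$, and any other genuine bit is 0 by definition.

**The source sends 0.** Suppose some checkpoint word is full, and consider the first one. In earlier frames, full words occur only in disturbed steps. Each probe that produced one of its bits therefore has at most $2BT$ matching senders, fewer than a quarter. So all its genuine bits are 0.

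The intervals $[t_i-B_i/32,t_i]$ overlap at most in their endpoints and are longer than $2B$. By (9), they lie within a span of $2B_K$. At most $T$ disturbed steps meet them, and each meets at most two. The word thus has at most $2T<F$ ones, a contradiction.

No checkpoint word is therefore full. There are no faults near the sink, so by (i) it declares 0.

**The source sends 1.** Group the faulty nodes into *clusters*, joining consecutive ones at distance less than $32B_K$. A cluster has at most $T$ members, since $32TB_K\le H$. Call a node *lost* if it lies in a disturbed step or its word is not full.

Consider a cluster, and assume that none of the $18B_K$ nodes before its first disturbed step is lost. This holds for the first cluster. Count lost nodes from the start of that step. We claim that the count at the end $z$ of the cluster's $i$th disturbed step is at most $B_k$, where $k=(i-1)(F+3)$. For $i=1$ this holds because $2B\le B_0$.

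Assume the claim for $i$. If the word at $z$ is full, no node is lost before the next disturbed step. Otherwise let $m$ be its length. If $m\ge2$, all nodes of $[t_{m-2},t_{m-1})$ are lost. They follow the full checkpoint that precedes the cluster, so they are counted. By (9), $B_{m-2}\le B_k$. In every case $m\le k+2$.

Now follow the undisturbed steps after $z$. The word of length $m'$ is extended at some $t\le z+2B_{m'}$. For $k+3\le m'\le k+F+2<K$, the new bit is genuine, because the preceding bit was also appended after $z$. The senders of its probe lie in $[z-18B_K,z)$. At most $B_k$ of these $16B_{m'}$ senders are lost, so the bit is 1.

Unless another disturbed step intervenes, the word is thus full by position $z+2B_{k+F+2}$ and stays full. The count at the end of the next disturbed step is at most
$$
B_k+2B_{k+F+2}+2B\le B_{k+F+3},
$$
which proves the claim.

The same argument shows that the word is full again within $2B_{K-1}$ nodes after the cluster's last disturbed step. The next cluster is at least $32B_K$ away, so our assumption holds for it too. There are no faults within distance $H$ of the sink, so its word is full and it declares 1. This proves Lemma 7. ∎
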